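# The Cone Topology as a Linear Invariant of Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a closed convex cone is determined, up to linear isomorphism, by the homeomorphism type of its cone topology. Among finite-dimensional closed cones this is always so. Among closed pointed cones in Banach spaces it is so for every cone which is the convex hull of its extreme rays, for the cone over any unit ball whose extreme points span a dense subspace, and for the positive cones of the Schatten classes $S_p$, $1\le p<\infty$. The positive cones of the spaces $\ell_p$, $1\le p<\infty$, on the other hand, are mutually homeomorphic.

## INTRODUCTION

Let $C$ be a convex cone with vertex $0$ in a Banach space. Its cone topology $\sigma$ has as basic neighborhoods of $x$ the sets $x+(U\cap C)$, where $U$ is a ball about $0$. Saint Raymond [SR] used this topology on $\ell_1^+$, and D. Noll [N] derived sandwich and support theorems from its completeness properties. In these papers $\sigma$ is an instrument for category arguments. Here we ask how much of the cone it retains:

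*If $(C,\sigma)$ and $(D,\sigma)$ are homeomorphic, must $C$ and $D$ be linearly isomorphic?*

For $C=\mathbb R^n_+$ one obtains a power of the Sorgenfrey line. Burke and Lutzer [BL] proved that different finite powers are not homeomorphic; see [BM] for a stronger result on embeddings. The question does not seem to have been considered for other cones. A related phenomenon is Zeeman's theorem [Z] that all homeomorphisms of the fine topology of Minkowski space are affine. No such statement holds for $\sigma$. For a closed pointed cone in $\mathbb R^n$ the topology is zero-dimensional, and clopen pieces may be rearranged. Nevertheless we shall prove the following.

(1) Two closed convex cones in finite-dimensional spaces have homeomorphic cone topologies if and only if they are linearly isomorphic.

Our main concern is the infinite-dimensional case. Call a closed pointed cone $C$ in a Banach space *rigid* if it is linearly isomorphic to every closed pointed cone $D$, in any Banach space, for which $(C,\sigma)$ and $(D,\sigma)$ have homeomorphic nonempty open subsets.

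(2) A closed pointed cone which is the convex hull of its extreme rays is rigid. So is the cone over the unit ball of a Banach space $X$, provided the extreme points of the ball span a dense subspace of $X$.

The second assertion covers all reflexive spaces. In the first, the convex hull cannot be replaced by the closed convex hull. For closed convex hulls both answers occur.

(3) For $1\le p<\infty$ the cones $\ell_p^+$ are mutually homeomorphic in their cone topologies, whereas the cones $S_p^+$ are rigid and mutually non-homeomorphic.

A category argument reduces the problem to order isomorphisms between small $\sigma$-open sets. Order isomorphisms of whole spaces, cones and other upper sets have been studied by Alexandrov [A], W. Noll and Schäffer [NS], Artstein-Avidan and Slomka [AS], Lemmens, van Gaans and van Imhoff [LGI], and Walsh [W]. From [A] and [NS] we take the idea of exploiting linear relations between extreme rays. The parallelogram identity underlying [NS] and [LGI] fails on bounded sets, however, as the operator intervals treated in [Š], [MŠ], [RW] show. Moreover, our domains may have no interior point in the norm topology. We replace the identity by an asymptotic comparison of increasing polygonal paths, which needs only $\sigma$-continuity.

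Section 1 contains the reduction to order isomorphisms. In Section 2 we attach a linear map to each of these. Statements (1) and (2) are proved in Section 3, and statement (3) in Section 4.

## *Notations and Preliminaries*

Except in Corollary 1, $C$ and $D$ are closed convex cones in real Banach spaces $E$ and $F$, and they are pointed, i.e., contain no line. Both orders are written $\le$, and $[x,y]$ denotes an order interval. We extend $\sigma$ to $E$ by means of the basic open sets
$$N(x,\varepsilon)=\{x+z: z\in C,\ \|z\|<\varepsilon\}.$$
The corresponding sets in $F$ are written $N'(x,\varepsilon)$. By [N, Proposition 1], $(C,\sigma)$ is a Baire space, and hence so is each $N(x,\varepsilon)$.

A *linear isomorphism* of $C$ onto $D$ is a linear bijection $C-C\to D-D$ taking $C$ onto $D$. The norm $\inf\{\|u\|+\|v\|: z=u-v,\ u,v\in C\}$ on $C-C$ is complete and agrees with the given norm on $C$. We may and do therefore assume that
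$$E=C-C,\qquad F=D-D.$$
Then $N(0,\varepsilon)-N(0,\varepsilon)$ is a norm neighborhood of $0$, and positive functionals on $E$ are continuous [Sch, Chapter V]. As the positive functionals separate the points of $F$, every positive linear map $E\to F$ has closed graph. Thus a linear isomorphism of cones is an isomorphism of the Banach spaces and a $\sigma$-homeomorphism.

The cone $C$ is *normal* if there is $\gamma$ such that $0\le y\le z$ implies $\|y\|\le\gamma\|z\|$. A subset of $C$ is *hereditary* if it contains $[0,z]$ along with $z$. A vector $r\in C\setminus\{0\}$ is *extreme* if $[0,r]$ consists of multiples of $r$. The linear spans of the extreme vectors of $C$ and $D$ are denoted by $E_0$ and $F_0$. Sums of extreme vectors are finite and may be empty.

## 1. *Local Order Isomorphisms*

We begin with a category argument of the kind customary for the Sorgenfrey line.

**THEOREM 1.** *Let $h$ be a $\sigma$-homeomorphism between $\sigma$-open sets $G\subset E$ and $G'\subset F$. Then every nonempty $\sigma$-open subset of $G$ contains a nonempty $\sigma$-open set $W$ such that*
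$$y\le y'\iff h(y)\le h(y')\qquad(y,y'\in W).\tag{1.1}$$

*Proof.* Let $N(a,2\rho)$ lie in the given subset. For $n>1/\rho$ put
$$G_n=\{y\in N(a,\rho): h(y+z)\ge h(y)\text{ for all }z\in N(0,1/n)\}.$$
These sets cover $N(a,\rho)$, since $h(y)+D$ is a $\sigma$-neighborhood of $h(y)$. They are relatively $\sigma$-closed, since $D$ is closed and $y\mapsto h(y+z)-h(y)$ is continuous from $\sigma$ to the norm. So some $G_n$ contains a set $N(b,\delta)$ with $\delta<1/(2n)$. On this set $h$ is increasing.

In the same way $h^{-1}$ is increasing on a nonempty $\sigma$-open subset of $h(N(b,\delta))$. Let $W$ be its preimage. ∎

**DEFINITION 1.** A *chart* is a $\sigma$-homeomorphism $h:W\to W'$ between $\sigma$-open neighborhoods of $0$ in $E$ and $F$ which satisfies (1.1) and $h(0)=0$.

Translations preserve both the order and $\sigma$. By Theorem 1, a chart therefore exists as soon as $(C,\sigma)$ and $(D,\sigma)$ have homeomorphic nonempty open subsets. We fix a chart $h$ for the rest of this section and the next. Everything proved for $h$ applies also to $h^{-1}$.

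**LEMMA 1.** *If $C$ is normal, then so is $D$, and $h$ can be restricted to a chart between bounded hereditary subsets of $C$ and $D$.*

*Proof.* Let $N'(0,2\rho)\subset W'$. The set $V=\bigcup\{[0,z]:z\in N(0,\delta)\}$ is hereditary and $\sigma$-open. By normality it is bounded, and for small $\delta$ we have $V\subset W$ and $h(V)\subset N'(0,\rho)$. For $z\in V$,
$$[0,h(z)]\cap W'=h([0,z])\subset N'(0,\rho).$$
The convex set $[0,h(z)]$ thus contains $0$ but no vector of norm $\rho$. Hence it lies in $N'(0,\rho)$ and equals $h([0,z])$. So $h(V)$ is a bounded hereditary $\sigma$-neighborhood of $0$, and this implies that $D$ is normal. ∎

The next lemma localizes an observation from [NS]; compare [LGI, Proposition 3.1].

**LEMMA 2.** *If $y,y'\in W$ and $y'-y$ is extreme, then $w=h(y')-h(y)$ is extreme.*

*Proof.* Let $0\le v\le w$, $v\ne0$, and let $c>0$. For small $s>0$ the points $h(y)+sv$ and $h(y)+scw$ lie in $W'\cap[h(y),h(y')]$. Their preimages lie in the chain $[y,y']$. Hence $v\le cw$ or $v\ge cw$.

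Each alternative holds on a closed subset of $(0,\infty)$. The first holds for $c=1$. The second holds for some $c$, since otherwise $v\le0$. By connectedness both hold for some $c$, and then $v=cw$. ∎

**LEMMA 3.** *Let $N(0,\delta)\subset W$ and $z\in N(0,\delta)\cap E_0$. Then $h(z)\in F_0$. If $z$ is a sum of extreme vectors, so is $h(z)$.*

*Proof.* Write $z=u-v$, where $u,v$ are sums of extreme vectors, with $v=0$ in the second case. Put $p_j=(j/n)z$ for $0\le j\le n$. If $n$ is large, then $p_j+s/n\in N(0,\delta)$ for all $j$ and all partial sums $s$ of $u$ or $v$. Since $p_j+u/n=p_{j+1}+v/n$, we have
$$h(p_{j+1})-h(p_j)=\big(h(p_j+u/n)-h(p_j)\big)-\big(h(p_{j+1}+v/n)-h(p_{j+1})\big).$$
By Lemma 2 both brackets are sums of extreme vectors. Now sum over $j$. ∎

## 2. *Linearization*

Let $y\in W$ and let $r$ be extreme. The vectors $h(y+tr)-h(y)$, for $t>0$ with $y+tr\in W$, are extreme and mutually comparable. So they lie on one ray, and we may write
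$$h(y+tr)-h(y)=\ell(y,tr)\,\theta_y(r),\qquad \ell(y,tr)>0,\quad\|\theta_y(r)\|=1.$$
Keeping $t$ fixed, we see that $y\mapsto\theta_y(r)$ is continuous from $\sigma$ to the norm. Two positive vectors whose sum is extreme are proportional, and so
$$\ell(y,(s+t)r)=\ell(y,sr)+\ell(y+sr,tr)\tag{2.1}$$
whenever $s,t>0$ and the terms are defined.

Put $\theta=\theta_0$. This induces a bijection between the extreme rays of $C$ and those of $D$, the inverse being given by the same construction for $h^{-1}$.

A *circuit* is a minimal linearly dependent set of extreme rays. Its linear relation is unique up to a factor and involves all its members. With suitable extreme vectors $r_k$ on these rays, the relation reads
$$\sum_{i\in I}r_i=\sum_{j\in J}r_j,\qquad I\cap J=\varnothing.\tag{2.2}$$
Both $I$ and $J$ are nonempty since $C$ is pointed. Both have at least two elements since the $r_k$ are extreme.

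For positive functions $P,Q$ of $(y,t)$ we write $P\approx Q$ if $P/Q\to1$ as $y\to0$ in $\sigma$ and $t\downarrow0$ jointly. Such a relation persists under the substitution $(y,t)\mapsto(y+tz,ct)$, for fixed $z\in C$ and $c>0$.

**LEMMA 4.** *The bijection $\theta$ preserves linear dependence in both directions. For every circuit* (2.2) *there are $d_k>0$ such that $\sum_I d_i\theta(r_i)=\sum_Jd_j\theta(r_j)$ and, for all $k,l\in I\cup J$,*
$$\ell(y,tr_k)/d_k\approx\ell(y,tr_l)/d_l,\tag{2.3}$$
$$\ell(y+tr_k,tr_k)\approx\ell(y,tr_k).\tag{2.4}$$

*Proof.* Order each of $I$ and $J$ arbitrarily. Let $y_k=y+ts_k$, where $s_k$ is the sum of the vectors preceding $r_k$ on its side of (2.2). The two sides describe increasing paths from $y$ to a common endpoint. Applying $h$ gives
$$\sum_{I}\ell(y_i,tr_i)\,\theta_{y_i}(r_i)=\sum_{J}\ell(y_j,tr_j)\,\theta_{y_j}(r_j).$$
Normalize the coefficients so that their sum over $I\cup J$ is $1$. All $y_k$ tend to $0$ in $\sigma$. Therefore every cluster point $(d_k)$ of the normalized coefficients satisfies
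$$\sum_I d_i\theta(r_i)=\sum_Jd_j\theta(r_j),\qquad d_k\ge0,\quad\sum d_k=1.\tag{2.5}$$
In particular the image of a circuit is dependent. Since the same holds for $h^{-1}$, the first assertion follows, and the image of a circuit is a circuit.

Consequently (2.5) has just one solution, and all its entries are positive. The normalized coefficients converge to it, whichever orders were chosen. Thus
$$\ell(y_k,tr_k)/d_k\approx\ell(y_l,tr_l)/d_l.$$
Placing $k\in I$ and $l\in J$ first, we obtain (2.3) for such pairs, and then for all pairs by transitivity.

For (2.4) let $k\in I$, say. Place $k$ first and another index $k'$ second in $I$, and let $j$ be first in $J$. Using (2.3) at the base point $y+tr_k$ in the first step, we find
$$\frac{\ell(y+tr_k,tr_k)}{d_k}\approx\frac{\ell(y+tr_k,tr_{k'})}{d_{k'}}\approx\frac{\ell(y,tr_j)}{d_j}\approx\frac{\ell(y,tr_k)}{d_k}.\qquad∎$$

**DEFINITION 2.** The *classes* of $C$ are those of the equivalence relation on extreme rays generated by membership in a common circuit. The cone is *linked* if it has more than one extreme ray and only one class.

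**PROPOSITION 1.** *There is a linear bijection $A:E_0\to F_0$ such that $Ar$ is a positive multiple of $\theta(r)$ for every extreme $r$.*

*If $C$ is linked, then $A(C\cap E_0)=D\cap F_0$, and there is a positive function $\omega$ such that*
$$\lim_{t\downarrow0}h(tz)/\omega(t)=Az\tag{2.6}$$
*for every sum $z$ of extreme vectors.*

*Proof.* Suppose the ray of $r$ belongs to a circuit. By (2.1) and (2.4),
$$\ell(y,ctr)\approx c\,\ell(y,tr)\tag{2.7}$$
for positive integers $c$. Rescaling $t$ extends this to rational $c>0$, and monotonicity in $c$ extends it to all $c>0$.

In a class with more than one ray choose an extreme vector $r_0$, and put $\omega(y,t)=\ell(y,tr_0)$. Apply (2.3) and (2.7) along chains of circuits. For every extreme $r$ of the class we obtain a number $\lambda(r)>0$ with
$$\ell(y,tr)\approx\lambda(r)\,\omega(y,t),\qquad\lambda(cr)=c\lambda(r)\quad(c>0).\tag{2.8}$$
On a class consisting of a single ray put $\lambda(r)=\|r\|$. On a circuit (2.2) the numbers $\lambda(r_k)$ are proportional to the $d_k$, by (2.3). Hence
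$$\sum_I\lambda(r_i)\theta(r_i)=\sum_J\lambda(r_j)\theta(r_j).\tag{2.9}$$

Choose a basis of $E_0$ consisting of extreme vectors, and define $A$ on it by $Ar=\lambda(r)\theta(r)$. Any further extreme ray forms a circuit with the basis rays occurring in its expansion. By (2.9) the formula for $Ar$ therefore holds for all extreme $r$. Lemma 4 shows that $A$ is a bijection onto $F_0$.

Now let $C$ be linked. By (2.4) and (2.8), $\omega(y+tr,t)\approx\omega(y,t)$ for every extreme $r$. Put $\omega(t)=\omega(0,t)$. For $z=r_1+\dots+r_n$ with extreme $r_k$, and $y_k=t(r_1+\dots+r_{k-1})$, it follows that
$$\frac{h(tz)}{\omega(t)}=\sum_k\frac{\ell(y_k,tr_k)}{\omega(t)}\,\theta_{y_k}(r_k)\longrightarrow\sum_k\lambda(r_k)\theta(r_k)=Az.$$
If $u\ge v$ are sums of extreme vectors, then $h(tu)\ge h(tv)$ for small $t$, and so $Au\ge Av$. Thus $A$ is positive on $E_0$.

The cone $D$ is linked as well, so $h^{-1}$ yields a positive map $B:F_0\to E_0$. Every extreme vector is an eigenvector of $BA$ with positive eigenvalue. By the uniqueness of the relation (2.2), the eigenvalue is constant on circuits. Hence $BA$ is a positive multiple of the identity, and $A^{-1}$ is positive. ∎

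## 3. *Rigidity Theorem*

**THEOREM 2.** *A closed pointed cone $C$ in a Banach space $E$ is rigid in each of the following cases:*

(i) *every element of $C$ is a sum of extreme vectors;*

(ii) *$C$ is normal and linked, has an interior point, and its extreme vectors span a dense subspace of $E$.*

*Proof.* Let $h$ be a chart from $C$ to a cone $D$, and let $A$ be given by Proposition 1.

In case (i), Lemma 3 shows that all elements of some $\sigma$-neighborhood of $0$ in $D$ are sums of extreme vectors. The same is then true of all elements of $D$. So $E_0=E$, $F_0=F$ and $A(C)=D$.

In case (ii) take $W,W'$ as in Lemma 1, and choose $e\in E_0\cap\operatorname{int}C$. For small $t>0$ put $w=h(te)$. Then $[0,w]=h([0,te])$ is a bounded $\sigma$-neighborhood of $0$. Hence $[-w,w]$ is a bounded norm neighborhood of $0$. Thus $D$ has interior points, and each of them defines an equivalent order unit norm on $F$.

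Let $N(0,\delta)\subset W$. Every $z\in N(0,\delta)$ is a norm limit of points of $E_0\cap(z+\operatorname{int}C)$, and these converge to $z$ in $\sigma$ too. By Lemma 3, $h(z)$ lies in the closure of $F_0$. So this closure contains a $\sigma$-neighborhood of $0$, and $F_0$ is dense in $F$.

By Proposition 1, $A:E_0\to F_0$ is an order isomorphism. Therefore $Ae$ is an order unit of $F_0$. Since $F_0$ meets $\operatorname{int}D$, we get $Ae\in\operatorname{int}D$. Now $A$ is an isometry for the order unit norms of $e$ and $Ae$, and so extends to an isomorphism of $E$ onto $F$. The cones $C$ and $D$ are the closures of $C\cap E_0$ and $D\cap F_0$. Hence $A(C)=D$. ∎

In finite dimension pointedness can be dropped.

**COROLLARY 1.** *Two closed convex cones in finite-dimensional spaces have homeomorphic cone topologies if and only if they are linearly isomorphic.*

*Proof.* Only necessity needs proof. Write $C=L\oplus C_1$ with $L=C\cap(-C)$ and $C_1$ closed and pointed. Then $(C,\sigma)$ is the product of the euclidean space $L$ and $(C_1,\sigma)$. The sets $y+C_1$ are $\sigma$-clopen and separate the points of $C_1$. So the components of $(C,\sigma)$ are the translates of $L$ contained in $C$, and the space of components is $(C_1,\sigma)$.

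A homeomorphism therefore preserves $\dim L$, by invariance of dimension, as well as the homeomorphism type of $(C_1,\sigma)$. By Minkowski's theorem $C_1$ satisfies (i). ∎

**EXAMPLE 1.** Consider the cones in $\mathbb R^3$ over convex pentagons with four prescribed vertices. A linear isomorphism between two of them induces a projective map, which is determined by its action on four vertices. So each of these cones is isomorphic to only finitely many others. Pentagonal cones alone thus give continuum many homeomorphism types of cone topologies, although they all have the same face lattice.

**COROLLARY 2.** *Let $X$ be a Banach space in which the extreme points of the unit ball span a dense subspace. Then*
$$C_X=\{(t,x)\in\mathbb R\times X:\|x\|\le t\}$$
*is rigid.*

*Proof.* By case (i) we may assume $\dim X\ge2$. The cone is normal and has an interior point. Its extreme rays are generated by the vectors $(1,u)$ with $u$ extreme in the ball, and these span a dense subspace. For extreme points $v\ne\pm u$, the relation
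$$(1,u)+(1,-u)=(1,v)+(1,-v)$$
defines a circuit. So $C_X$ is linked, and case (ii) applies. ∎

The hypothesis holds in all strictly convex spaces, in all spaces with the Radon–Nikodým property, and in $\ell_\infty$ and $L_\infty$.

## 4. *Sequence Spaces and Schatten Classes*

Without an interior point, density of $E_0$ does not imply rigidity. Saint Raymond's cone already shows this.

**EXAMPLE 2.** Let $1\le p<q<\infty$. The Mazur map $(x_n)\mapsto(x_n^{p/q})$ is an order isomorphism and a norm homeomorphism of $\ell_p^+$ onto $\ell_q^+$. Since $\sigma$ is generated by the norm topology and the sets $x+C$, it is a $\sigma$-homeomorphism. Both cones are the closed convex hulls of their extreme rays. They are not linearly isomorphic, since $\ell_p$ and $\ell_q$ are not isomorphic.

These cones have no circuits. Their noncommutative analogues are linked and behave differently. Let $S_p$ denote the real Banach space of self-adjoint operators in the Schatten $p$-class of a separable infinite-dimensional complex Hilbert space.

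We shall use the following result [LGI, Theorem 4.1]. *For a Hilbert space $M$ of dimension at least two, every order isomorphism between upper sets of self-adjoint operators on $M$ is affine.* Here an upper set is one which contains all majorants of its elements. The passage to upper sets by inversion is borrowed from the theory of operator intervals; see [Š], [RW].

**THEOREM 3.** *For $1\le p<\infty$ the cone $S_p^+$ is rigid. For $1\le p<q<\infty$, no nonempty open subset of $(S_p^+,\sigma)$ is homeomorphic to an open subset of $(S_q^+,\sigma)$.*

*Proof.* The second assertion follows from the first, since the spaces $S_p$ are distinguished by type and cotype.

Let $h$ be a chart from $C=S_p^+$ to a cone $D$. The norm of $S_p$ is monotone on $C$. So by Lemma 1 and its proof, $D$ is normal, and we may assume that $W=N(0,\delta)$ and that $W'$ is bounded and hereditary. Fix $\varepsilon$ with $N'(0,\varepsilon)\subset W'$.

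The extreme vectors of $C$ are the positive operators of rank one, so $E_0$ consists of the finite rank operators in $S_p$. Any two extreme vectors are supported on a common two-dimensional subspace. The positive operators on that subspace form the cone over a euclidean ball in $\mathbb R^3$. Hence $C$ is linked, as in Corollary 2. Let $A$ and $\omega$ be given by Proposition 1.

(1) We first determine $h$ on operators of finite rank. By Lemma 3, $k=A^{-1}h$ is defined on $W\cap E_0$. It is an order isomorphism onto a hereditary subset of $C\cap E_0$. For extreme $r$ we have $k(tr)=s(t)r$, where $s(t)>0$ and $s(t)\to0$ as $t\downarrow 0$. So $z$ and $k(z)$ dominate positive multiples of the same rank one operators. This means that they have the same range.

Let $M$ be a subspace with $2\le\dim M<\infty$, and regard operators with range $M$ as invertible operators on $M$. For $z\in W$ with range $M$, the assignment $z^{-1}\mapsto k(z)^{-1}$ is an order isomorphism between upper sets. Consequently
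$$k(z)^{-1}=\Lambda_M(z^{-1})+K_M$$
with $\Lambda_M$ linear and injective and $K_M$ self-adjoint.

It follows that $t\,k(tz)^{-1}\to\Lambda_M(z^{-1})\ne0$ as $t\downarrow0$. On the other hand $k(tz)/\omega(t)\to z$, by (2.6) and finite dimensionality. So $t/\omega(t)$ has a limit $c\in(0,\infty)$, which does not depend on $M$, and $\Lambda_M(z^{-1})=cz^{-1}$. After replacing $A$ by $A/c$ and adjusting $k$ and $K_M$, we have
$$k(z)^{-1}=z^{-1}+K_M.\tag{4.1}$$

(2) Next we show that $A$ is bounded. Let $m\ge2$ and $\mu=m/(m-1)$. We claim that for $z\in C\cap E_0$
$$h(z)\le\mu Az\quad\text{if }m\|z\|<\delta,\qquad\quad h^{-1}(Az)\le\mu z\quad\text{if }m\|Az\|<\varepsilon.\tag{4.2}$$
By $\sigma$-continuity it suffices to treat $z$ whose range $M$ has dimension at least two.

In the first case, (4.1) applied to $mz$ gives $K_M\ge-z^{-1}/m$. Hence $k(z)^{-1}\ge z^{-1}/\mu$, as required. In the second case, $h^{-1}(mAz)$ and $h^{-1}(Az)$ have finite rank by Lemma 3 for $h^{-1}$, and so they have range $M$. Applied to the former, (4.1) gives $K_M\le z^{-1}/m$. Applied to the latter, it then gives
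$$\big(h^{-1}(Az)\big)^{-1}=z^{-1}-K_M\ge z^{-1}/\mu.$$
This proves (4.2).

Since $h^{-1}$ and $h$ are $\sigma$-continuous at $0$, the norm of $h(z)$ is bounded away from zero for $z\in C$ with $\|z\|=\delta/4$, and that of $h^{-1}(w)$ is bounded away from zero for $w\in D$ with $\|w\|=\varepsilon/4$. Take $m=2$ in (4.2) and use normality. We obtain $a,b>0$ with
$$a\|z\|\le\|Az\|\le b\|z\|\qquad(z\in C\cap E_0).\tag{4.3}$$
Splitting operators into their positive and negative parts, we see that $A$ extends to a bounded positive operator $S_p\to F$.

(3) We prove $A(C)=D$. Let $z\in W$, and let $z_n$ be its finite rank spectral truncations. The sequence $k(z_n)$ is increasing, and it is bounded by (4.3). As $p<\infty$, it converges in norm to some $u\in C$. Then
$$h(z_n)\to Au,\qquad h(z_n)\le Au\le h(z).$$
Since $W'$ is hereditary, $Au=h(y)$ for some $y\in W$, and $z_n\le y\le z$ for all $n$. So $y=z$. Thus $W'\subset A(C)$, which gives $A(C)=D$.

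(4) It remains to prove that $A$ is injective. Step (3) also shows that $h(z_n)\to h(z)$. We may therefore pass to the limit in (4.2). For fixed $m$ and all $z\in C$ of sufficiently small norm, this yields
$$h(z)\le\mu Az,\qquad Az\le h(\mu z).$$
Suppose $u,v\in C$ and $Au=Av$. For small $t>0$,
$$h(tu)\le A(\mu tu)=A(\mu tv)\le h(\mu^2tv),$$
so $u\le\mu^2v$. Letting $m\to\infty$ gives $u\le v$, and by symmetry $u=v$. Since $S_p=C-C$, the operator $A$ is injective. ∎

*Remark.* Theorem 1 holds for all closed pointed cones, but our linearization needs extreme rays. We have not decided whether every closed normal cone with an interior point is rigid. The cones over the unit balls of $c_0$ and $L_1[0,1]$, which have no extreme rays, are natural test cases.
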